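# Minimal moment criteria for classical, free and Boolean compound Poisson distributions

Claude

*Autonomous unpublished manuscript*

Let $\nu$ be a compound Poisson distribution with $m$ jump sizes. We ask how many polynomial moments are needed for a square-root bound on the Wasserstein distance from $\nu$ to an infinitely divisible distribution with finite moments. For distributions close to $\nu$ we find the exact number. It is $m+1$ in the Boolean case, and $m+2$ minus the number of connected components of the support of $\nu$ in the free case. In the classical case it is determined by the additive relations among the jump sizes. Without any closeness assumption, $m+1$ polynomial moments always suffice, and this is optimal for Boolean targets and for free targets with connected support. Exactly two are needed for free targets of small rate and for classical targets with rationally independent jump sizes.

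## 1. Introduction

Among infinitely divisible distributions, finitely many moments can force convergence. For a Gaussian target, the mean, the variance and the fourth moment are enough [2], with a square-root rate in the classical and free cases [3]. For compound Poisson targets, the known criteria grow with the number of jump sizes. This manuscript studies how much of that growth is necessary.

**Notation 1.1.** Let $\circledast\in\{\ast,\boxplus,\uplus\}$ be the classical, free or Boolean convolution, with cumulants $\kappa_k$. Let $\mathcal{ID}_\infty(\circledast)$ be the set of $\circledast$-infinitely divisible distributions whose moments $m_k$ are all finite. We write $\tau_\eta$ for the compound Poisson distribution with finite Lévy measure $\eta$, so that $\kappa_k[\tau_\eta]=m_k[\eta]$. Throughout, $m\ge1$ and
$$\nu=\tau_\Delta,\qquad \Delta=\sum_{j=1}^m\lambda_j\delta_{x_j},\qquad \lambda_j>0,\qquad A=\{x_1<\dots<x_m\}\subset\mathbb R\setminus\{0\}.$$
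We put $\lambda=\sum_j\lambda_j$, $x_0=0$, $A_0=A\cup\{0\}$ and $q(x)=\prod_{j=1}^m(x-x_j)$.

The following two results are our starting point. The first is due to Arizmendi.

**Theorem 1.2** ([2, Section 4]). *A sequence of $\circledast$-infinitely divisible distributions converges weakly to $\nu$ if its first $2m+2$ moments converge to those of $\nu$.*

Jaramillo and Vazquez-Becerra obtained a quantitative version, which we quote for targets without a Gaussian part.

**Theorem 1.3** ([10, Theorem 1.9]). *Let $\mu$ be the convolution of a Gaussian, a compound Poisson distribution and a point mass, with $2m+4$ finite moments. If $\mathcal E=\sum_{k=1}^{2m+4}|\kappa_k[\mu]-\kappa_k[\nu]|\le1$, then the non-commutative $1$-Wasserstein distance between $\mu$ and $\nu$ is at most $C(\Delta,m_2[\mu])\,\mathcal E^{1/2}$.*

Shorter criteria are known in related settings. Nourdin and Poly [13] use the polynomial $x^2q^2$ to merge cumulant conditions on the second Wiener and Wigner chaoses. On Wiener chaos, single polynomials that detect a Gaussian or a normal product limit appear in [7] and [6].

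To allow all such reductions, we count arbitrary polynomial moments $\mu[P]=\int P\,d\mu$. We use the classical $1$-Wasserstein distance $W_1$, which dominates the non-commutative one.

**Definition 1.4.** For real polynomials $\mathbf P=(P_1,\dots,P_n)$, let $E[\mu]=\sum_i|\mu[P_i]-\nu[P_i]|$. We say that $\mathbf P$ *controls* $\nu$ if there are $C,\varepsilon>0$ such that
$$W_1(\mu,\nu)\le C\,E[\mu]^{1/2}\tag{1.1}$$
for all $\mu\in\mathcal{ID}_\infty(\circledast)$ with $E[\mu]\le\varepsilon$. It *controls $\nu$ locally* if there are $C,\varepsilon,N$ such that (1.1) holds for all $\mu\in\mathcal{ID}_\infty(\circledast)$ with $\sum_{k\le N}|\kappa_k[\mu]-\kappa_k[\nu]|<\varepsilon$. The least sizes of such families are denoted by $\mathsf n(\nu)$ and $\mathsf n_{\rm loc}(\nu)$.

Two invariants enter the answer. Let $\beta(\nu)$ be the number of connected components of the support of $\nu$. Let $\iota(A)$ be the least number of non-positive eigenvalues of a matrix
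$$\big[f(x_j+x_k)\big]_{j,k=1}^m,\qquad\text{where } f:\mathbb R\to[0,\infty)\text{ vanishes on }A_0 .$$
Finally, call $\Delta$ *regular* if $\lambda\ne1$ and the equation $\sum_j\lambda_jx_j^2/(z-x_j)^2=1$ has no multiple real root.

**Theorem 1.5.** *For every $\Delta$,*
$$\mathsf n_{\rm loc}(\nu)=\begin{cases}m+1,&\text{if }\circledast=\uplus,\\ m+2-\beta(\nu),&\text{if }\circledast=\boxplus,\\ 1+\iota(A),&\text{if }\circledast=\ast .\end{cases}$$
*Moreover, let $\mathbf P$ have fewer than $\mathsf n_{\rm loc}(\nu)$ members, and in the free case assume that $\Delta$ is regular. Then there are $\mu_k\ne\nu$ in $\mathcal{ID}_\infty(\circledast)$, converging to $\nu$ in all moments, with $E[\mu_k]=0$.*

The last assertion excludes bounds with any exponent and in any metric. Our second result removes the closeness assumption.

**Theorem 1.6.** *For the three convolutions, $\max\{2,\mathsf n_{\rm loc}(\nu)\}\le\mathsf n(\nu)\le m+1$. Furthermore:*

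1. *If $\circledast=\uplus$, or if $\circledast=\boxplus$ and $\nu$ has connected support, then $\mathsf n(\nu)=m+1$.*
2. *If $\circledast=\boxplus$, there is $\lambda_0(A)>0$ such that $\mathsf n(\nu)=2$ whenever $\lambda\le\lambda_0(A)$.*
3. *If $\circledast=\ast$, and $A$ is contained in $(0,\infty)$ or linearly independent over $\mathbb Q$, then $\mathsf n(\nu)\le2+|A'|$, where $A'=\{x\in A:2x\in A\}$. In particular, $\mathsf n(\nu)=2$ in the linearly independent case, whatever the rates.*

**Example 1.7.** Let $\Delta=\delta_3+\delta_5+\dots+\delta_{2m+1}$. The classical target has $\mathsf n(\nu)=2$. The free target has the same cumulants, but its support is connected by (4.2) below, so $\mathsf n(\nu)=m+1$.

**Example 1.8.** We always have $\iota(A)\le|A'|$. Indeed, for $f(s)=e^{Ms^2}\mathbf 1_{s\notin A_0}$ with $M$ large, the principal submatrix indexed by $A\setminus A'$ is positive definite. For $A=\{1,\dots,m\}$ equality holds, because the submatrix indexed by $A'$ vanishes for every $f$. Hence, in the classical case and for all rates,
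$$\mathsf n_{\rm loc}(\nu)=\lfloor m/2\rfloor+1\le\mathsf n(\nu)\le\lfloor m/2\rfloor+2 .$$

**Remark 1.9.** Moments and cumulants are not interchangeable in this problem. Cumulants are linear in the drift, the $m$ rates and the Gaussian variance. Any $m+1$ linear combinations of cumulants are therefore constant along a half-line of these parameters starting at $\nu$, so at least $m+2$ combinations are always needed.

Our targets have no Gaussian part, although $\mu$ may have one. The polynomials depend on $\nu$, and we do not optimize their degrees. We do not determine the global number $\mathsf n(\nu)$ exactly in general.

The proofs identify $\mathsf n_{\rm loc}(\nu)-1$ with the least number of non-positive eigenvalues of a Hessian. Lemma 2.2 is a variant of the second-order conditions for abnormal extremal problems [1, 4]. In the free case the Hessian is a sum of residues, whose signature we compute as in the Hermite–Sylvester count of real roots. Second-order expansions in the atoms of a Lévy measure were recently used by Autran [5] to expand $W_1$ itself, for classical laws with a Gaussian factor.

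Section 2 collects preliminaries. Section 3 gives two bounds for the Wasserstein distance. Sections 4 and 5 prove Theorems 1.5 and 1.6.

## 2. Preliminaries

In this section and the next, $\circledast\in\{\ast,\boxplus\}$. The positive constants $c,C$ may change from line to line and never depend on $\mu$.

### 2.1. Cumulants

Each $\mu\in\mathcal{ID}_\infty(\circledast)$ corresponds to a pair $(a,\rho)$, where $a\in\mathbb R$ and $\rho$ is a finite measure with all moments, such that $\kappa_1[\mu]=a$ and $\kappa_{k+2}[\mu]=m_k[\rho]$. Every such pair occurs, and convolution adds pairs. This is Kolmogorov's representation in the classical case; see [11, 8] for the free case.

Define a linear functional $L_\mu$ on $\mathbb R[x]$ by $L_\mu(1)=0$ and $L_\mu(x^k)=\kappa_k[\mu]$. Then $L_\mu(x^2g)=\int g\,d\rho$.

### 2.2. Derivatives of polynomial moments

The number $\mu[P]$ is a polynomial in the cumulants. We encode a variation of the cumulants by a functional $\Lambda$ with $\Lambda(1)=0$. The first differential of $\mu[P]$ is then $\Lambda(T_\mu P)$ for a unique polynomial $T_\mu P$ vanishing at $0$.

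Since $m_k-\kappa_k$ involves only lower cumulants, $T_\mu$ preserves the leading term of a nonconstant polynomial. Thus every polynomial vanishing at $0$ is in its range. Put $f=T_\mu P$.

In the classical case, $\mu[P]=[\exp(\sum_k\kappa_k\partial^k/k!)P](0)$. Hence $f$ and the second differential are
$$f(x)=\int\big(P(x+y)-P(y)\big)\mu(dy),\qquad d^2\mu[P](\Lambda,\Lambda)=\Lambda_x\Lambda_y\,f(x+y).\tag{2.1}$$

In the free case, consider the formal series $H_\mu(z)=z+\sum_k\kappa_kz^{1-k}$ and $h(z)=\sum_k\Lambda(x^k)z^{1-k}$. Let $\operatorname{Res}$ denote the coefficient of $z^{-1}$ at infinity. Lagrange inversion of the moment-cumulant relation [12] gives
$$m_k[\mu]=\operatorname{Res}\frac{H_\mu^{k+1}}{(k+1)z^2}.$$
The first two differentials are therefore $\operatorname{Res}P(H_\mu)h/z^2$ and $\operatorname{Res}P'(H_\mu)h^2/z^2$. So $f$ consists of the positive powers of $z$ in $P(H_\mu)$, and $P'(H_\mu)H_\mu'=f'+O(z^{-2})$. Consequently,
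$$\Lambda(f)=\operatorname{Res}\frac{fh}{z^2},\qquad d^2\mu[P](\Lambda,\Lambda)=\operatorname{Res}\frac{f'h^2}{z^2H_\mu'}.\tag{2.2}$$

For small $\theta\in\mathbb R^{2m+1}$, let $\nu_\theta=\delta_b\circledast\tau_{\Delta_\theta}$, where $\theta$ lists the drift $b$ and the increments of the $\lambda_j$ and $x_j$. Let $q_\theta$ be the corresponding polynomial $q$. The derivative of $L_{\nu_\theta}$ at $0$ in a direction $\dot\theta$ is
$$\Lambda(g)=\sum_{j=1}^mw_j\big(g(x_j)-g(0)\big)+\sum_{j=0}^mv_j\,g'(x_j),\tag{2.3}$$
where $v_0=\dot b$, and $w_j=\dot\lambda_j$, $v_j=\lambda_j\dot x_j$ for $j\geq 1$.

By Hermite interpolation, the first $2m+1$ cumulants, or moments, of $\nu_\theta$ are local coordinates at $\theta=0$. Also, $\theta\mapsto\nu_\theta[P]$ is critical at $0$ exactly when $f=T_\nu P$ has the form $x^2q^2R$ for a polynomial $R$. In that case we denote its Hessian by $\mathcal H_f$.

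### 2.3. Two elementary lemmas

**Lemma 2.1.** *Prescribe finitely many derivatives on a finite set $Z\subset\mathbb C$, symmetrically under conjugation, with positive values at the real points of $Z$. Then these data are interpolated by a real polynomial that is positive on $\mathbb R$.*

*Proof.* Let $R_0$ be a real interpolant and $\Pi=\prod_{\zeta\in Z}(x-\zeta)^k$, with $k$ large. Then $R_0>0$ near the real points of $Z$, and $R_0/\Pi^2$ is bounded on the rest of $\mathbb R$. Take $R_0+M\Pi^2$ with $M$ large. ∎

Let $\Omega=\{\xi=(\theta,s)\in\mathbb R^p\times[0,\infty)^k:|\xi|\le r\}$, with $k\ge1$. At a given point, call a coordinate *unconstrained* if it belongs to $\theta$ or is a strictly positive $s_i$.

**Lemma 2.2.** *Let $u:\Omega\to\mathbb R^n$ be a polynomial map whose only zero is $0$. For every small $\epsilon>0$ there are a minimizer $\xi^\epsilon$ of $|u(\xi)|-\epsilon|\xi|^2$ on $\Omega$ and a unit vector $\ell$ such that $\phi=\ell\cdot u$ has the following properties at $\xi^\epsilon$.*

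*(a) $\partial_i\phi=2\epsilon\xi^\epsilon_i$ for the unconstrained coordinates, and $\partial_i\phi\ge0$ for the others.*

*(b) The Hessian of $\phi$ in the unconstrained coordinates is at least $2\epsilon|\cdot|^2$ on a subspace of codimension at most $n-1$.*

*Moreover, $\xi^\epsilon\to0$ as $\epsilon\to0$.*

*Proof.* Every minimizer satisfies $|u|\le\epsilon r^2$, so the minimizers tend to $0$. Fix $\epsilon$ such that they all satisfy $|\xi|<r$.

Minimize the same function on $\Omega\cap\{s_i\ge t\text{ for all }i\}$. Along a sequence $t\downarrow0$, these minimizers converge to a minimizer $\xi^\epsilon$ on $\Omega$. At each of them $u\ne0$, so $|u|$ is smooth there. With $\ell_t=u/|u|$, its gradient is $\ell_t\cdot du$ and its Hessian is
$$\ell_t\cdot d^2u(v,v)+\frac{|du(v)|^2-(\ell_t\cdot du(v))^2}{|u|}.$$
The last term vanishes on $\{v:du(v)\in\mathbb R\ell_t\}$, which has codimension at most $n-1$.

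For small $t$, the coordinates that are unconstrained at $\xi^\epsilon$ can be varied in both directions, and the others can be increased. Apply the first and second order conditions for a minimum. Then pass to a subsequence along which $\ell_t$ and the subspaces converge. ∎

## 3. Wasserstein distance

For $\mu\in\mathcal{ID}_\infty(\circledast)$, put
$$d_k=\kappa_k[\mu]-\kappa_k[\nu],\qquad I=L_\mu(x^2q^2)=\int q^2\,d\rho,\qquad D=I+\sum_{k=1}^{m+1}d_k^2 .$$
The next lemma follows the scheme of [10, Sections 3 and 4]. We need the $d_k$ to appear squared, so we include the proof.

**Lemma 3.1.** *If $D\le1$, then $W_1(\mu,\nu)\le C\sqrt D$.*

*Proof.* Let $\mu_1\vee\mu_2$ be the law whose distribution function is the minimum of those of $\mu_1$ and $\mu_2$. Then
$$W_1(\mu_1,\mu_2)=2m_1[\mu_1\vee\mu_2]-m_1[\mu_1]-m_1[\mu_2].$$
Both convolutions add means and preserve the stochastic order; see [9, Section 4] for $\boxplus$. Comparing with $(\mu_1\vee\mu_2)\circledast\mu_3$ gives $W_1(\mu_1\circledast\mu_3,\mu_2\circledast\mu_3)\le W_1(\mu_1,\mu_2)$.

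The Poisson limit theorem and lower semicontinuity now give $W_1(\tau_\eta,\tau_{\eta'})\le W_1(\eta,\eta')$ for compactly supported $\eta,\eta'$ of equal mass. Mass may be added at $0$ without changing $\tau_\eta$.

Choose disjoint compact intervals $J_j\subset\mathbb R\setminus\{0\}$ centered at the $x_j$, with union $J$, and set $\eta=x^{-2}\mathbf 1_J\,\rho$. Let $l_j$ be the polynomial of degree at most $m-1$ with $l_j(x_i)=\delta_{ij}x_j^{-2}$ for $1\le i\le m$. The functions
$$|l_j-x^{-2}\mathbf 1_{J_j}|,\qquad x^{-2}|x-x_j|\mathbf 1_{J_j},\qquad\mathbf 1_{\mathbb R\setminus J}$$
are bounded by $C|q|$. Since $\rho[\mathbb R]=\kappa_2[\mu]\le C$, we have $\int|q|\,d\rho\le C\sqrt I$. Also $\int l_j\,d\rho-\lambda_j=(L_\mu-L_\nu)(x^2l_j)=O(\sqrt D)$. Therefore
$$W_1(\tau_\eta,\nu)\le\sum_j\Big(\int_{J_j}|x-x_j|\,d\eta+|x_j|\,\big|\eta[J_j]-\lambda_j\big|\Big)\le C\sqrt D .$$

Finally, $\mu=\tau_\eta\circledast\mu'$, where $\mu'$ has variance $\rho[\mathbb R\setminus J]\le CI$ and mean $m_1[\mu]-m_1[\tau_\eta]=O(\sqrt D)$. Thus $W_1(\mu,\tau_\eta)\le W_1(\mu',\delta_0)\le C\sqrt D$. ∎

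**Lemma 3.2.** *Let $f=T_\nu P=x^2q^2R$ with $R>0$ on $\mathbb R$, and let $P_1,\dots,P_k$ have degree at most $\deg P$. Suppose that $\mathcal H_f$ is positive definite on the common kernel of the differentials at $0$ of the maps $\theta\mapsto\nu_\theta[P_i]$. Then $(P,P_1,\dots,P_k)$ controls $\nu$ locally. In particular, $\mathsf n_{\rm loc}(\nu)-1$ is at most the number of non-positive eigenvalues of $\mathcal H_f$.*

*Proof.* Write $N=\deg P=2m+2+2r$, and let the first $N$ cumulants of $\mu$ be close to those of $\nu$. There is a small $\theta$ such that $\Lambda=L_\mu-L_{\nu_\theta}$ vanishes on polynomials of degree at most $2m+1$. If $g_\theta$ is the quotient of $g$ on division by $x^2q_\theta^2$, then $\Lambda(g)=\int q_\theta^2g_\theta\,d\rho$. Hence $\Lambda(x^j)=O(\tilde I)$ for $j\le N$, where
$$\tilde I=\int q_\theta^2(1+x^2)^r\,d\rho=\Lambda\big(x^2q_\theta^2(1+x^2)^r\big)$$
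is small.

The quotient of $T_{\nu_\theta}P$ has degree $2r$ and coefficients close to those of $R$, so it is at least $c(1+x^2)^r$. Taylor's formula in the cumulants gives
$$\mu[P]-\nu_\theta[P]\ge c\tilde I-C\tilde I^2,\qquad\mu[P_i]-\nu_\theta[P_i]=O(\tilde I).$$
By the hypothesis on $\mathcal H_f$, for large $M$ and small $\theta$,
$$\nu_\theta[P]-\nu[P]+M\sum_i(\nu_\theta[P_i]-\nu[P_i])^2\ge c|\theta|^2 .$$
Together these yield $c(|\theta|^2+\tilde I)\le E+C(E^2+\tilde I^2)$, and so $|\theta|^2+\tilde I\le CE$.

Now $d_j=O(|\theta|)$ for $j\le m+1$, and $I=L_{\nu_\theta}(x^2q^2)+\Lambda(x^2q^2)=O(|\theta|^2+\tilde I)$. Thus $D\le CE$, and Lemma 3.1 applies.

The last assertion holds because every linear form in $\dot\theta$ is the differential of a polynomial moment of degree at most $2m+1$. ∎

## 4. Proof of Theorem 1.5

We treat the Boolean case in Step I, the classical case in Steps II and III, and the free case in Steps IV to VI.

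**Step I.** Let $\circledast=\uplus$. Every distribution is infinitely divisible, and the reciprocal Cauchy transform of $\nu$ is $z-\sum_j\lambda_jx_jz/(z-x_j)$; see [16]. This rational function of degree $m+1$ has one zero in each component of $\mathbb R\setminus A$. So $\nu$ consists of $m+1$ atoms $y_0,\dots,y_m$.

Let $\Pi=\prod_i(x-y_i)$ and $\mathbf P=(x,\dots,x^m,\Pi^2)$. Partition $\mathbb R$ into sets $V_i$ according to the nearest atom, and let $l_i$ be the Lagrange polynomials of the atoms. Both $|x-y_i|\mathbf 1_{V_i}$ and $|\mathbf 1_{V_i}-l_i|$ are at most $C|\Pi|$, and $\mu[|\Pi|]\le E^{1/2}$. Moving each point to its nearest atom thus costs $O(E^{1/2})$ and gives weights within $O(E^{1/2}+E)$ of those of $\nu$. Hence $\mathbf P$ controls $\nu$.

Conversely, take at most $m$ polynomials and a further point $y$. The signed measures of total mass zero on $\{y_0,\dots,y_m,y\}$ form a space of dimension $m+1$. Some nonzero $\sigma$ in it annihilates all the polynomials, and we may assume $\sigma[\{y\}]\ge0$. For small $t>0$, $\nu+t\sigma$ is a probability measure with $E=0$.

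**Step II.** Let $\circledast=\ast$ and $B=(A+A)\setminus A_0$. This set is nonempty, since it contains twice a jump of largest modulus. Let $F$ attain $\iota(A)$. Positive eigenvalues persist under small perturbations, so we may assume $F>0$ on $B$.

By Lemma 2.1 there is $f=x^2q^2R$, with $R>0$, such that
$$f(s)=F(s),\qquad f'(s)=0,\qquad f''(s)=e^{s^2}\qquad\text{for }s\in A_0\cup B .$$
Indeed, these conditions prescribe a positive value of $R$ at each point of $A_0$, and a positive value and two derivatives at each point of $B$. From (2.1) and (2.3),
$$\mathcal H_f=\sum_{j,k=1}^mF(x_j+x_k)w_jw_k+\sum_{j,k=0}^me^{(x_j+x_k)^2}v_jv_k+\sum_{j=1}^m\frac{e^{x_j^2}}{\lambda_j}v_j^2 .\tag{4.1}$$
The last sum is the second derivative of $L_{\nu_\theta}(f)$. The middle sum is positive definite, because $e^{s^2}$ is the Laplace transform of a Gaussian density. Lemma 3.2 gives $\mathsf n_{\rm loc}(\nu)\le1+\iota(A)$.

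**Step III.** For the classical lower bound, let $\xi=(w,s)\in\mathbb R^m\times[0,\infty)^B$ be small. Let $\mu_\xi$ be the compound Poisson law with Lévy measure $\Delta+\sum_jw_j\delta_{x_j}+\sum_{y\in B}s_y\delta_y$. Given $n$ polynomials, set $u(\xi)=(\mu_\xi[P_i]-\nu[P_i])_i$. It suffices to show that $n\ge1+\iota(A)$ whenever $0$ is an isolated zero of $u$.

Apply Lemma 2.2, and let $f=T_{\mu_{\xi^\epsilon}}(\sum_i\ell_iP_i)$. By (a), $f\ge0$ on $B$ and $f(x_j)=2\epsilon w_j^\epsilon=o(\epsilon)$. By (b) and (2.1), the matrix
$$\big[f(x_j+x_k)-f(x_j)-f(x_k)\big]_{j,k=1}^m$$
is at least $2\epsilon$ on a subspace of $\mathbb R^m$ of codimension at most $n-1$. It differs from $[(f\mathbf 1_B)(x_j+x_k)]$ by $o(\epsilon)$. For small $\epsilon$, the latter matrix therefore has at most $n-1$ non-positive eigenvalues, and $\iota(A)\le n-1$.

**Step IV.** Let $\circledast=\boxplus$ and $t_j=\lambda_jx_j^2$. Then
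$$H(z):=H_\nu(z)=z+\sum_j\frac{\lambda_jx_jz}{z-x_j},\qquad H'(z)=1-\sum_j\frac{t_j}{(z-x_j)^2},\qquad H'(0)=1-\lambda .$$
The function $H'$ has $2m$ complex zeros. It has one simple zero in each unbounded component of $\mathbb R\setminus A$. On each $(x_j,x_{j+1})$ we have $H'''<0$, so $H'$ has two simple zeros, one double zero, or no zero there. Let $\gamma$ be the number of intervals of the first kind.

By [15, Theorems 4.1 and 4.2], the reciprocal Cauchy transform of $\nu$ maps $\mathbb R\setminus\operatorname{supp}\nu$ homeomorphically onto $\{z\in\mathbb R\setminus A_0:H'(z)>0\}$. Counting components gives
$$\beta(\nu)=\gamma+1+\mathbf 1_{\lambda<1}.\tag{4.2}$$

Let $f=x^2q^2R$, and let dots denote derivatives of $H_{\nu_\theta}$ along a line through $0$. By (2.2), $\mathcal H_f$ is the sum of the finite residues of
$$\frac{f\ddot H}{z^2}+\frac{f'\dot H^2}{z^2H'} .$$
At $x_j$, the most singular terms of $\ddot H$, $\dot H$ and $H'$ are
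$$\frac{2t_j\dot x_j^2}{(z-x_j)^{3}},\qquad \frac{t_j\dot x_j}{(z-x_j)^{2}},\qquad -\frac{t_j}{(z-x_j)^{2}}.$$
The two summands thus have residues $\pm f''(x_j)t_j\dot x_j^2/x_j^2$ there, which cancel. The first summand has no other pole. Hence
$$\mathcal H_f=\sum_{\zeta:\ \zeta H'(\zeta)=0}\operatorname{res}_{z=\zeta}\frac{f'(z)\,\dot H(z)^2}{z^2H'(z)} .\tag{4.3}$$

**Step V.** We claim that *if $R(0)\ge0$, then $\mathcal H_f$ has at least $m+1-\beta(\nu)$ non-positive eigenvalues, with equality for some $R>0$.*

As $\dot\theta$ varies, $\dot H$ ranges over all $p/q^2$ with $p$ real of degree at most $2m$. The zeros of $zH'$ have total multiplicity $2m+1$. At a zero $\zeta$ of multiplicity $k$, let $h_0,\dots,h_{k-1}$ be the first Taylor coefficients of $\dot H$. By Hermite interpolation these coefficients are independent, apart from conjugation symmetry. So (4.3) is a direct sum over the real zeros and the conjugate pairs.

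The residue at $\zeta$ is a quadratic form in the $h_i$. Its $(i,j)$ entry vanishes for $i+j\ge k$, and for $i+j=k-1$ it equals
$$\alpha_\zeta=\lim_{z\to\zeta}(z-\zeta)^k\frac{f'(z)}{z^2H'(z)} .$$
The form is nondegenerate if $\alpha_\zeta\ne0$. There are four kinds of blocks.

- A non-real pair gives twice the real part of a form on $\mathbb C^k$, which changes sign under $h\mapsto ih$. It has at least $k$ non-positive eigenvalues, with equality if $\alpha_\zeta\ne0$.
- A real zero with $k=1$ gives $\alpha_\zeta h_0^2$. If $\lambda\ne1$, the origin is of this kind and $\alpha_0=f''(0)/(1-\lambda)$.
- A real zero with $k=2$ gives a form vanishing on $\{h_0=0\}$. It has at least one non-positive eigenvalue, with equality if $\alpha_\zeta\ne0$.
- A real zero with $k=3$ must be the origin, with $H'\le0$ nearby, so $\alpha_0\le0$. The form equals $\alpha_0h_1^2$ on $\{h_0=0\}$. It has at least two non-positive eigenvalues, with equality if $\alpha_0\ne0$.

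The non-real zeros and the double real zeros of $H'$ have total multiplicity $2(m-1-\gamma)$, so they contribute at least $m-1-\gamma$. The origin contributes one more when $\lambda\ge1$: through the second case if $\lambda>1$, and through the last two if $\lambda=1$. By (4.2), the total is
$$m-1-\gamma+\mathbf 1_{\lambda\ge1}=m+1-\beta(\nu).$$

For equality, prescribe $R=1$ at all zeros of $zH'$, and choose $R'(\zeta)$ so that $\alpha_\zeta=1$ for each $\zeta\ne0$. Lemma 2.1 provides such an $R>0$. This proves the claim, and Lemma 3.2 gives $\mathsf n_{\rm loc}(\nu)\le m+2-\beta(\nu)$.

**Step VI.** For $\xi=(\theta,s)$ with $s\ge0$, let $\mu_\xi$ be the free convolution of $\nu_\theta$ with a centered semicircle law of variance $s$. Thus $H_{\mu_\xi}=H_{\nu_\theta}+s/z$. Define $u$ as in Step III.

We have $\partial_sL_{\mu_\xi}(g)=g''(0)/2$, which is nonzero for $g=x^2q^2$. So the map from $\xi$ to the first $2m+2$ moments has invertible differential at $0$.

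Suppose first that $\mathbf P$ controls $\nu$ locally. The $\mu_\xi$ have uniformly bounded supports, so their moments differ from those of $\nu$ by $O(W_1(\mu_\xi,\nu))$. By (1.1), $|\xi|^2\le C|u(\xi)|$ near $0$. In Lemma 2.2 we then have $\xi^\epsilon=0$ for small $\epsilon$. By (a), $T_\nu(\sum_i\ell_iP_i)=x^2q^2R$ with $R(0)\ge0$. By (b) and Step V, $n-1\ge m+1-\beta(\nu)$. This proves the formula for $\mathsf n_{\rm loc}(\nu)$.

Now let $\Delta$ be regular, and suppose only that $0$ is an isolated zero of $u$. We prove the same inequality. Apply Lemma 2.2, and subtract from $\sum_i\ell_iP_i$ a polynomial of degree at most $2m+2$ whose moment has gradient $2\epsilon\xi^\epsilon$ at $\xi^\epsilon$. Its coefficients can be taken to be $o(\epsilon)$.

For the resulting polynomial $P$, the function $\mu_\xi[P]$ is critical at $\xi^\epsilon$ in the unconstrained coordinates and has nonnegative $s$-derivative. Its Hessian in those coordinates has at most $n-1$ non-positive eigenvalues. Write $\xi^\epsilon=(\theta,s)$.

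If $s=0$, apply Step V to $\nu_\theta$; the drift does not affect $H'$. By regularity, $\gamma$ and the sign of $1-\lambda$ are unchanged for small $\theta$, and the inequality follows.

If $s>0$, then $f=T_{\mu_{\xi^\epsilon}}P$ is divisible by $x^3q_\theta^2$. The computation of Step IV applies with $H=H_{\mu_{\xi^\epsilon}}$, and there is now no pole at the origin. So (4.3) holds with the sum over the $2m+2$ zeros of $H'$. The variation $\dot H$ ranges over $p/(zq_\theta^2)$ with $\deg p\le2m+1$, so the sum is again direct.

As $\epsilon\to0$, these zeros converge to those of $z^2H_\nu'$. By regularity, $2(m-1-\gamma)$ of them have non-real limits. If $\lambda>1$, the two zeros near the origin are also non-real, since $H'<0$ at nearby real points. The non-real blocks give at least $m-1-\gamma+\mathbf 1_{\lambda>1}=m+1-\beta(\nu)$ non-positive eigenvalues, as required. ∎

## 5. Proof of Theorem 1.6

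**Step I.** A controlling family also controls locally. A single polynomial $P$ never controls $\nu$: by the intermediate value theorem, $\delta_x[P]=\nu[P]$ for some $x$. This proves the general lower bound. The Boolean upper bound was proved in Section 4, Step I.

For $\circledast\in\{\ast,\boxplus\}$, let $P$ be the monic polynomial with $P(0)=0$ and $T_\nu P=x^2q^2$. Take $\mathbf P=(x,\dots,x^m,P)$, and assume $E\le1$. Then $d_k=O(E)$ for $k\le m$.

The difference $\mu[P]-\nu[P]$ is a combination of monomials $d_{k_1}\cdots d_{k_r}$ with $\sum_i k_i\le2m+2$. Its linear part is $I$. The coefficient of $d_{m+1}^2$ is at least $1$, since it counts the partitions, or the non-crossing partitions, of $2m+2$ points into two equal blocks. Every other nonlinear monomial has an index at most $m$, and at most one index larger than $m$.

For $2\le k\le2m+1$, the inequality $|x|^{k-2}\le C(1+q^2)$ gives
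$$|d_k|\le C(1+\kappa_2[\mu]+I)\le C(1+|d_{m+1}|+I).$$
Therefore
$$I+d_{m+1}^2\le CE\,(1+|d_{m+1}|+I).$$
For small $E$ this yields $D\le CE$, and Lemma 3.1 gives $\mathsf n(\nu)\le m+1$. Assertion (1) now follows from Theorem 1.5.

**Step II.** We prove (2) with $\mathbf P=(x^2,P)$, where $P$ is as above. Put $f=x^2q^2$. In this step constants depend only on $A$, and $o(\cdot)$ refers to $\lambda+E\to0$.

As $\lambda\to0$, we have $P\to f$ coefficientwise. In particular, $x^{2m+2}\le2P(x)+C(|x|+x^2)$. Since $\mu[x^2]$ and $\mu[P]$ are $o(1)$, so are the first $2m+2$ moments and cumulants of $\mu$.

Let $\Lambda=L_\mu-L_\nu$. There is a unique functional
$$\Lambda_0(g)=v_0g'(0)+\sum_jw_j(g(x_j)-g(0))$$
that agrees with $\Lambda$ in degree at most $m+1$. The quantity $v_0^2+|w|^2$ is comparable to $\sum_{k\le m+1}d_k^2$. If $g=x^k$ with $k\le2m+2$, and $g_1$ is its quotient by $x^2q$, then
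$$|(\Lambda-\Lambda_0)(g)|=\Big|\int qg_1\,d\rho\Big|\le\sqrt I\,\Big(\int g_1^2\,d\rho\Big)^{1/2}=o(\sqrt D).$$

The series associated with $\Lambda_0$ is $h=v_0+\sum_jw_jx_jz/(z-x_j)$, and $H_\nu'\to1$ coefficientwise. Taylor's formula and (2.2) give
$$\begin{aligned}\mu[P]-\nu[P]&=I+\tfrac12\operatorname{Res}\frac{f'h^2}{z^2}+o(D)\\&=I+\tfrac12f''(0)v_0^2+\tfrac12\sum_jf''(x_j)x_j^2w_j^2+o(D).\end{aligned}$$
Since $f''>0$ on $A_0$, we obtain $E\ge cD$ when $\lambda+E$ is small. Lemma 3.1 proves (2).

**Step III.** Assume the hypotheses of (3). Let $S$ be the set of finite sums of elements of $A$, including $0$. The rule $\chi(x_j)=|x_j|$ extends to an injective additive map from the group generated by $A$ to $\mathbb R$. The sets
$$S_i=\{s\in S:0<\chi(s)\le i\max\chi(A)\},\qquad i=1,2,$$
are finite. Let $\mathcal K$ be the set of laws $\tau_\eta$ with $\eta$ carried by $S_1$ and $\eta[\mathbb R]\le\lambda$.

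In this step we construct $1+|A'|$ polynomials that control $\nu$ locally and satisfy $E>0$ on $\mathcal K\setminus\{\nu\}$.

For $\tau_\eta\in\mathcal K$, let $w=\eta-\Delta$ and $y=\sum_{k\ge0}w^{\ast k}/k!$, with masses $w_s$ and $y_s$. Then $|w_s|\le\lambda$, and $w_s\ge0$ off $A$. Since $\tau_\eta=e^{-w[\mathbb R]}\,y\ast\nu$, formula (2.1) gives
$$\tau_\eta[P]-\nu[P]=e^{-w[\mathbb R]}\sum_{s\in S}(T_\nu P)(s)\,y_s .\tag{5.1}$$

Put $A''=A\setminus A'$. For $0<t<1$, let $c_s=t^{\sqrt{\chi(s)}}$. Let $F(s)=c_s$ on $S_2\setminus A$ and $F=0$ elsewhere, and define
$$N(w)=\sum_{s\in S_1\setminus A''}c_s|w_s|+\sum_{a\in A''}c_{2a}w_a^2 .$$
We claim that for small $t$, uniformly on $\mathcal K$,
$$\sum_sF(s)y_s+\sum_{a\in A'}c_a|y_a|\ge\tfrac14N(w).\tag{5.2}$$

Expand each $y_s$ into monomials in $w$. The linear terms give the first sum in $N(w)$. The terms $\frac12c_{2a}w_a^2$ with $a\in A''$ give half of the second sum. Finitely many terms remain, each a fixed multiple of $c_sw_{s_1}\cdots w_{s_k}$ with $k\ge2$ and $s=s_1+\dots+s_k$. As $t\to0$, there are two cases.

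- If some $s_i\notin A''$, then $c_s=o(c_{s_i})$.
- Otherwise $k\ge3$ or $s_1\ne s_2$. The square root is strictly increasing and strictly concave, so $c_s=o(\sqrt{c_{2s_1}c_{2s_2}})$.

In both cases the term is $o(N(w))$, which proves (5.2). The second case also shows that $[F(a+a')]_{a,a'\in A''}$ is positive definite for small $t$. Fix such a $t$.

We now replace $F$ and the indicators $\mathbf 1_{\{a\}}$ by polynomials. Let $Z=S_2\cup\{0\}$, which contains $A_0+A_0$. With $M=\max\{1,\lambda\}$, let
$$\omega=\sum_{k\ge0}\frac1{k!}\Big(M\sum_{s\in S_1}\delta_s\Big)^{\ast k}.$$
If $g$ vanishes on $Z$, only the terms with $k\ge2$ contribute to $\sum_sg(s)y_s$. Hence
$$\Big|\sum_sg(s)y_s\Big|\le\max_s|w_s|^2\,\|g\|_{L^1(\omega)}\le CN(w)\,\|g\|_{L^1(\omega)}.\tag{5.3}$$

Let $\Pi=\prod_{s\in Z}(x-s)^3$. The measure $\Pi^2\omega$ has exponential moments, so polynomials are dense in $L^2(\Pi^2\omega)$. By adding a polynomial multiple of $\Pi$, we can therefore make any polynomial arbitrarily small in $L^2(\omega|_{S\setminus Z})$. This does not change its value or first two derivatives on $Z$. The same holds with $x^2q^2\omega$ in place of $\omega$.

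For $a\in A'$, choose in this way a polynomial $f_a$ with $f_a=\mathbf 1_{\{a\}}$ and $f_a'=0$ on $Z$, and with small norm in $L^1(\omega|_{S\setminus Z})$.

Next, require $f=x^2q^2R$ to satisfy $(f,f',f'')(s)=(F(s),0,e^{s^2})$ on $Z$. As in Section 4, this prescribes positive values and some derivatives of $R$ on $Z$. Choose a polynomial $U$ with the corresponding data for $\sqrt R$, and with small norm in $L^2(x^2q^2\omega|_{S\setminus Z})$. Set $R=U^2+\epsilon\Pi^{2k}$, with $k$ large and then $\epsilon>0$ small. Then $R>0$, $\deg f\ge\deg f_a$ for all $a$, and $f$ is small in $L^1(\omega|_{S\setminus Z})$.

Let $\mathbf P$ consist of preimages of $f$ and the $f_a$ under $T_\nu$. By (2.3), the differential associated with $f_a$ is the variation of the rate at $a$. By (4.1), $\mathcal H_f$ is positive definite where these variations vanish. So $\mathbf P$ controls $\nu$ locally by Lemma 3.2.

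If $E[\tau_\eta]=0$ and the norms above are small enough, (5.1)–(5.3) give $N(w)/4\le N(w)/8$. Hence $\eta=\Delta$.

**Step IV.** We show that one more polynomial makes the control global. Give $\mathcal{ID}_\infty(\ast)$ the separable metrizable topology of weak convergence together with convergence of all moments. Let $\mathcal U$ be an open neighborhood of $\nu$ on which (1.1) holds for $\mathbf P$. Consider the decreasing closed sets
$$\mathcal Z_k=\{\mu\in\mathcal{ID}_\infty(\ast)\setminus\mathcal U:E[\mu]\le1/k\}.$$

Suppose that, for some $k$, the vector of the first $k$ moments of $\nu$ lies outside the closed convex hull of the corresponding vectors for $\mathcal Z_k$. Separation gives a polynomial $Q$ with $\mu[Q]-\nu[Q]\ge1$ on $\mathcal Z_k$. Any $\mu$ with $E[\mu]+|\mu[Q]-\nu[Q]|<1/k$ then lies in $\mathcal U$. So $(\mathbf P,Q)$ controls $\nu$, which proves (3).

It remains to exclude the alternative. In that case, for every $k$ there is a finitely supported probability measure $\Theta_k$ on $\mathcal Z_k$ whose barycenter has its first $k$ moments within $1/k$ of those of $\nu$. These barycenters converge weakly to $\nu$, because $\nu$ is determined by its moments.

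The sets $\{\mu:m_{2j}[\mu]\le C_j\text{ for all }j\}$ are compact, so $(\Theta_k)$ is tight by Markov's inequality. A limit point $\Theta$ is carried by $\bigcap_k\mathcal Z_k$ and satisfies
$$\nu=\int\mu\;\Theta(d\mu).$$
Thus $\Theta$-almost every $\mu$ is carried by $S$. By Fatou's lemma, almost every $\mu$ also satisfies
$$\liminf_{j\to\infty}\frac{\mu[e^{j\chi}]}{\nu[e^{j\chi}]}<\infty .\tag{5.4}$$
With positive probability, $\mu[\{0\}]\ge\nu[\{0\}]=e^{-\lambda}$. Fix $\mu\in\bigcap_k\mathcal Z_k$ with these three properties.

An infinitely divisible law with an atom has no Gaussian part and has a finite Lévy measure [14, Theorem 27.4]. So $\mu=\delta_b\ast\tau_\eta$ with $\eta$ finite on $\mathbb R\setminus\{0\}$. Since $\mu$ is carried by $S$, we have $b\in S$, and $\eta$ is carried by $S-b$. Each atom $x$ of $\eta$ satisfies $b+jx\in S$ for all $j\ge0$, so $\chi(x)>0$.

As $0$ is an atom of $\mu$, it follows that $b=0$ and $\mu[\{0\}]=e^{-\eta[\mathbb R]}$. Hence $\eta[\mathbb R]\le\lambda$.

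The logarithm of the ratio in (5.4) is $\int(e^{j\chi}-1)\,d(\eta-\Delta)$. This tends to infinity if $\eta$ charges $S\setminus S_1$. Therefore $\mu\in\mathcal K$. Since $E[\mu]=0$, Step III gives $\mu=\nu$, contradicting $\mu\notin\mathcal U$. ∎

## References

[1] A. A. Agrachev and A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 13, 1996.

[2] O. Arizmendi. Convergence of the fourth moment and infinite divisibility. *Probab. Math. Statist.*, 33, 2013.

[3] O. Arizmendi and A. Jaramillo. Convergence of the fourth moment and infinite divisibility: quantitative estimates. *Electron. Commun. Probab.*, 19, 2014.

[4] A. V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, 2000.

[5] A. Autran. Second-order Wasserstein response for Lévy laws. arXiv:2610.01411, 2026.

[6] E. Azmoodeh and D. Gasbarra. On a new Sheffer class of polynomials related to normal product distribution. arXiv:1802.06671, 2018.

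[7] E. Azmoodeh, D. Malicet, G. Mijoule and G. Poly. Generalization of the Nualart–Peccati criterion. *Ann. Probab.*, 44, 2016.

[8] F. Benaych-Georges. Taylor expansions of $R$-transforms: application to supports and moments. *Indiana Univ. Math. J.*, 55, 2006.

[9] H. Bercovici and D. Voiculescu. Free convolution of measures with unbounded support. *Indiana Univ. Math. J.*, 42, 1993.

[10] A. Jaramillo and J. Vazquez-Becerra. Distributional comparison for non-commutative infinitely divisible probability measures. arXiv:2606.30364, 2026.

[11] H. Maassen. Addition of freely independent random variables. *J. Funct. Anal.*, 106, 1992.

[12] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

[13] I. Nourdin and G. Poly. Convergence in law in the second Wiener/Wigner chaos. *Electron. Commun. Probab.*, 17, 2012.

[14] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

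[15] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

[16] R. Speicher and R. Woroudi. Boolean convolution. In *Free Probability Theory*, Fields Inst. Commun. 12, Amer. Math. Soc., 1997.
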